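# Differentially Private Distributed Machine Learning with Optimal Utility and Optimal Two-Way Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ data providers with $M$ records each fit a strongly convex model in dimension $p$, and that all their messages must be $(\epsilon,\delta)$-differentially private. Ding et al. bounded the utility of a stochastic ADMM for this task, and later work found the optimal rate. We determine how many bits this rate costs in each direction when the dimension is high. Let $\kappa\ge2$ be the condition number, put $s=M^2\epsilon^2/(1+\min\{M\epsilon,\ln(1/\delta)\})$, and suppose $s\le p$. For every small normalized excess risk $\alpha$, down to the optimal order $p/(Ns)$, the providers must upload $\Theta(p/(\alpha\min\{1,s\}))$ bits and download $\Theta(p^2\ln(2\min\{\kappa,1/\alpha\})/(s\alpha))$ bits. One algorithm attains both bounds. The lower bounds cover all interactive protocols, provided $\delta$ is polynomially small and $N$ is not exponential in $p$. Privacy therefore multiplies total communication by $\Omega(p/s)$. For linear models we attain the optimal utility with a number of bits per provider that does not grow with the dimension.

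**Keywords:** Differential privacy · Distributed machine learning · Communication complexity · Multilevel Monte Carlo · Lower bounds

## 1 Introduction

Hospitals, banks and personal devices often hold too little data to train a large model alone. They can cooperate through a server, but their messages may expose individual records and must cross links of limited capacity. A learning method should therefore be judged on privacy, accuracy and traffic together.

Ding et al. [11] proposed PS-ADMM, a stochastic ADMM with noisy local gradients. For Lipschitz, smooth and strongly convex local objectives, their main theorem bounds the excess of the summed objective by

$$O\Big(\frac{NG}{M\epsilon}\sqrt{\kappa\,p\ln(1/\delta)}\Big),\tag{1}$$

where $G$ is the Lipschitz constant. Lowy and Razaviyayn [19] improved this to $\tilde O(G^2p\ln(1/\delta)/(\mu M^2\epsilon^2))$, where $\mu$ is the strong convexity parameter, and gave lower bounds for a broad class of protocols. Their accelerated method takes $\tilde O(\sqrt\kappa)$ rounds. Gao et al. [14] built on it to obtain optimal population risk for heterogeneous data. These methods exchange $p$ real numbers per provider and round in each direction.

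Work on bits under privacy has concentrated on uploads. Chen et al. [9] showed that private mean estimation tolerates strong compression. Girgis et al. [16] compressed private gradients, and Salgia et al. [20] studied the upload cost of private stochastic convex optimization. Smith et al. [21] and Dagan and Feldman [10] showed that private optimization can require interaction, which leaves open how much each provider must be told. Without privacy, Alistarh and Korhonen [2] proved that high accuracy needs $\Omega(Np)$ bits in total. They also observed that lower accuracy is cheaper, because the server can consult only a few providers.

Privacy removes this shortcut. Each provider can reveal only a little, so many must take part. We show that each of them must in general download essentially the whole model, even to contribute one bit. Our contributions are as follows.

- We give an algorithm, PM-SGD, with utility bound $O(G^2p/(\mu s))$. It removes the factors $N$ and $\sqrt\kappa$ from (1), needs no smoothness, and allows $\delta=0$. When $s\le p$, an average provider uploads $O(1+s)$ bits and downloads $O(p\ln(2\kappa))$ bits.
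- We prove matching lower bounds for $s\le p$. They are tight up to absolute constants, including the logarithm. The download bound holds with unlimited uploads, rounds and computation.
- For linear models, such as the logistic regression of [11], we reduce the download to $\tilde O(\min\{p,\kappa^2\})$ bits per provider. We prove that this is nearly optimal when $\kappa^2\le Ns/p$.

The utility rate with the factor $\ln(1/\delta)$ is due to [19], and the upload bound $\Omega(p/\alpha)$ is a standard information argument in the style of [24]. To our knowledge, the download lower bounds and the algorithm that matches them are new.

We use several known ideas. The algorithm combines multilevel randomization [5], previously applied to gradient compression in [25], with normalized random projections [3], the noise distribution of [8], sign sketches [23] and weighted averaging [18]. Sublinear communication for non-private linear models appears in [1]. The lower bounds use fingerprinting [12], record duplication [22], and the van Trees method [15] as applied to privacy in [4,7]. Our hard instances draw on pointer problems in local privacy [17] and on Feldman's losses indexed by a code [13].

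Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states its guarantees, Section 5 states the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Statement and Preliminaries

Vector norms are Euclidean and matrix norms are Frobenius. The letters $c,C$ denote positive absolute constants.

### 2.1 Problem Statement

Provider $i$ holds records $\omega_{i1},\dots,\omega_{iM}$. Given a compact convex set $\mathcal C\subset\mathbb R^p$ and a public continuous convex regularizer $g$, the server must approximately minimize

$$F(x)=f(x)+\frac{g(x)}N,\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad f_i(x)=\frac1M\sum_{m=1}^Ml(x;\omega_{im})$$

over $\mathcal C$. Let $x^*$ be the minimizer.

**Assumption 1.** For every possible record $\omega$, the loss $l(\cdot;\omega)$ is convex, and on $\mathcal C$ it is $L$-smooth with subgradients of norm at most $G$. We allow $L=\infty$, meaning no smoothness. Each $f_i$ is $\mu$-strongly convex on $\mathcal C$.

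A protocol is *$\alpha$-accurate* if its output $\hat x\in\mathcal C$ satisfies $\mathbb EF(\hat x)-F(x^*)\le\alpha G^2/\mu$ on every such input. The criterion of [11] is the excess of $\sum_if_i(x_i)+g(z)$ plus penalties on $\|x_i-z\|$. With $x_i=z=\hat x$, it equals $N(\mathbb EF(\hat x)-F(x^*))$.

In a *linear model*, a record is $(a,y)$ with $\|a\|\le1$, and its loss is $\psi(\langle a,x\rangle,y)+\frac\mu2\|x\|^2$. Here $\psi(\cdot,y)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R$ with $L\ge\mu$, and $\mathcal C$ lies in the ball of radius $G/\mu$ about the origin. Assumption 1 then holds with constants $2G$ and $L+\mu$.

### 2.2 Preliminaries

**Protocols.** We use the coordinator model with free public coins. Repeatedly, the server picks a provider, sends it a nonempty bit string and receives a nonempty reply. Each message belongs to a prefix-free set determined by the public coins and the earlier messages on that link. A provider sees its data, its private coins, the public coins and its own link. Timing carries no information. The server uses only public coins, and only the server must output $\hat x$.

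We write $B_\uparrow$ and $B_\downarrow$ for the expected total numbers of bits that the providers upload and download, maximized over inputs.

**Differential Privacy.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'$ differing in one record. Throughout, $0<\epsilon\le1$, $0\le\delta<1$, and

$$s=\frac{M^2\epsilon^2}{1+\min\{M\epsilon,\ln(1/\delta)\}},\qquad\gamma=\frac p{Ns},\qquad\kappa=\frac L\mu,\qquad\kappa_\alpha=\min\Big\{\kappa,\frac1\alpha\Big\}.$$

### 2.3 Multilevel Description of the Model

The server will usually describe its model coarsely, and only occasionally in detail. A *code* has levels $\ell$ with probabilities $w_\ell$ and bounds $G_\ell$. The level-$\ell$ message depends on the model $x$ and on public coins. From it, the holder of any record $\omega$ computes a vector $\Delta_\ell(\omega)$ of norm at most $G_\ell$. The code also specifies a data-independent vector $v_0(x)$. Define

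$$\bar v(x)=v_0(x)+\frac1{NM}\sum_{i,m}\sum_\ell\mathbb E\Delta_\ell(\omega_{im}).$$

**Lemma 1.** *For every $\alpha\in(0,1]$ there is a code with $\|v_0\|\le G$ and $\sum_\ell G_\ell^2/w_\ell\le CG^2$ such that, for all $x,x'\in\mathcal C$,*

$$f(x')\ge f(x)+\langle\bar v(x),x'-x\rangle+\frac\mu4\|x'-x\|^2-\frac{C\alpha G^2}\mu.\tag{2}$$

*Its expected message length is $O(b_\alpha)$, where $b_\alpha=p\ln(2\kappa_\alpha)$. For linear models one may take $b_\alpha=\min\{p\ln(2\kappa_\alpha),\ \kappa_\alpha^2\ln^3(2/\alpha)\}$.*

*Proof.* See Appendix A.1.

### 2.4 Privacy Concerns

As in [11], the adversary observes every link. Let $\Pi$ consist of all messages and public coins. We call a protocol *private* if $\Pi$ is $(\epsilon,\delta)$-differentially private with respect to any one record of any provider. In particular, the server is not trusted.

## 3 Multilevel Stochastic Gradient Descent with Differential Privacy

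Put $\bar s=\min\{s,p\}$, $r=\lceil\bar s\rceil$, $n_0=s/\bar s$ and $\sigma_j=(1+j/n_0)^2$. The noise $\zeta\in\mathbb R^r$ has law $\mathcal N(0,(16/\bar s)I_r)$ if $\ln(1/\delta)\le M\epsilon$. Otherwise it has density proportional to $\exp(-M\epsilon\|\zeta\|/(2n_0))$.

Let $\chi_r$ be the mean norm of a standard Gaussian vector in $\mathbb R^r$. For a matrix $\Phi$, let $\Psi(a)=\|a\|\,\Phi a/\|\Phi a\|$, with $\Psi(a)=0$ if $\Phi a=0$.

**Algorithm 1. Private Multilevel SGD (PM-SGD)**

**Input:** an accuracy parameter $\alpha$, a number of iterations $K$, and a public point $x^1\in\mathcal C$.

For $k=1,\dots,K$:

1. The server picks a provider $i$ uniformly. Say this is the $j$-th query to $i$. Public coins indexed by $(i,j)$ supply a level $\ell\sim w$, the coins of the code, and a standard Gaussian matrix $\Phi\in\mathbb R^{r\times p}$.
2. The server sends the level-$\ell$ message for $x^k$.
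3. The provider draws fresh private noise $\zeta$ and computes
$$y=\frac1M\sum_{m=1}^M\Psi\big(\Delta_\ell(\omega_{im})/G_\ell\big)+\sigma_j\zeta.$$
It rounds the coordinates, independently and without bias, to neighboring multiples of $\sigma_j/\sqrt{\bar s}$. It sends the resulting integers in signed unary.
4. From the rounded vector $\tilde y$, the server computes
$$v^k=v_0(x^k)+\frac{G_\ell\,\Phi^T\tilde y}{w_\ell\chi_r},\qquad x^{k+1}=\arg\min_{x\in\mathcal C}\ \langle v^k,x\rangle+\frac{g(x)}N+\frac{\mu(k+1)}8\|x-x^k\|^2.$$

**Output:** $\hat x=\frac2{K(K+1)}\sum_{k=1}^Kk\,x^{k+1}$.

Each record is normalized after projection, so $y$ has sensitivity at most $2/M$ for every $\Phi$. The growing multiplier $\sigma_j$ protects providers that happen to be sampled often.

**Theorem 1 (Privacy).** *PM-SGD is private for every $K$.*

*Proof.* See Appendix A.3.

## 4 Convergence Analysis

**Theorem 2 (Convergence).** *Under Assumption 1, if $K\le Nn_0+1$, then*

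$$\mathbb EF(\hat x)-F(x^*)\le\frac{CG^2}\mu\Big(\frac p{\bar sK}+\alpha\Big).$$

*In expectation, each iteration uploads at most $7r$ bits and downloads $O(b_\alpha)$ bits.*

Balancing the two terms gives our replacement for (1).

**Theorem 3 (Utility Bound).** *Let $\gamma\le\alpha\le1$ and $K=\lceil p/(\bar s\alpha)\rceil$. Then PM-SGD is $O(\alpha)$-accurate, with*

$$B_\uparrow=O\Big(\frac p{\alpha\min\{1,s\}}\Big),\qquad B_\downarrow=O\Big(\frac{p\,b_\alpha}{\alpha\min\{s,p\}}\Big).$$

*For $\alpha=\gamma$, the criterion of [11] is at most*

$$O\Big(\frac{G^2p\,(1+\min\{M\epsilon,\ln(1/\delta)\})}{\mu M^2\epsilon^2}\Big).\tag{3}$$

*If also $s\le p$, an average provider uploads $O(1+s)$ bits, downloads $O(b_\gamma)$ bits and evaluates $O(M)$ gradients.*

*Proofs.* See Appendix A.4.

## 5 Performance Analysis

We compare PM-SGD with all other protocols. The lower bounds assume

$$s\le p,\qquad\kappa\ge2,\qquad\frac1N\le\alpha\le\alpha_0,\qquad N\le2^{p/12},\qquad\delta\le(NM)^{-6},\tag{4}$$

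where $\alpha_0>0$ is an absolute constant.

**Theorem 4 (General Losses).** *Under (4), there is a family of losses satisfying Assumption 1 with the following property. For every private $\alpha$-accurate protocol there is an input on which, in expectation, at least $cp/(s\alpha)$ providers each download more than $cp\ln(2\kappa_\alpha)$ bits. Moreover, $B_\uparrow\ge cp/(\alpha\min\{1,s\})$.*

*Proof.* See Appendices A.5 and A.6.

Together with Theorem 3, run at a small constant multiple of $\alpha$, this gives our main conclusion.

**Corollary 1.** *Assume (4) and $\alpha\ge C\gamma$. The least worst-case costs of a private $\alpha$-accurate protocol are*

$$B_\uparrow=\Theta\Big(\frac p{\alpha\min\{1,s\}}\Big),\qquad B_\downarrow=\Theta\Big(\frac{p^2\ln(2\kappa_\alpha)}{s\alpha}\Big),$$

*and PM-SGD attains both at once.*

Without privacy, we may run Algorithm 1 with $\zeta=0$, $\sigma_j=1$ and $\bar s=p$. The same proof then gives a total of $O(p\ln(2\kappa_\alpha)/\alpha)$ bits. Privacy thus costs a factor $\Omega(p/s)$. In the local model, where $M=1$ and $s\asymp\epsilon^2$, it makes communication quadratic in the dimension.

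Since there are only $N$ providers, Theorem 4 also forces $\alpha\ge c\gamma$. If $s<cp$, this excludes $\alpha=1/N$ and hence every smaller $\alpha$. So (3) is minimax optimal in that range.

**Theorem 5 (Linear Models).** *Under (4), there is a linear model for which every private $\alpha$-accurate protocol satisfies*

$$B_\downarrow+N\ge\frac{c\,p\,\min\{p,\kappa^2,1/\alpha\}}{M^2\epsilon^2\alpha}.$$

*Proof.* See Appendices A.5 and A.7.

For $\alpha\asymp\gamma$, $\delta>0$ and $\kappa^2\le1/\gamma$, this reads $1+B_\downarrow/N\ge c\min\{p,\kappa^2\}/\ln(e/\delta)$. It matches Theorem 3 up to logarithmic factors. The table summarizes the guarantees for $s\le p$.

| Method | Utility bound | Upload per provider | Download per provider |
|---|---|---|---|
| PS-ADMM [11] | (1) | $p$ reals per round | $O(p)$ reals per round |
| Accelerated method [19] | $\tilde O\big(\frac{G^2p\ln(1/\delta)}{\mu M^2\epsilon^2}\big)$ | $\tilde O(p\sqrt\kappa)$ reals | $\tilde O(p\sqrt\kappa)$ reals |
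| PM-SGD | (3) | $O(1+s)$ bits | $O(p\ln(2\kappa_\gamma))$ bits |
| PM-SGD, linear models | (3) | $O(1+s)$ bits | $\tilde O(\min\{p,\kappa_\gamma^2\})$ bits |

## 6 Conclusions

We strengthened the utility bound of [11] and found the cost of the optimal bound in both directions when $s\le p$. For $s\ge1$, privacy leaves the upload cost unchanged and its whole price falls on downloads. Well-conditioned linear models avoid the dependence of each download on the dimension.

Some questions remain. We do not claim that our communication is optimal when $s>p$, and we have not minimized the number of rounds. The instance behind Theorem 4 has exponentially long records, although that behind Theorem 5 has ordinary ones. For linear models, a gap remains when both $p$ and $\kappa^2$ exceed $1/\alpha$.

## A Appendix

### A.1 Proof of Lemma 1

**General losses.** Take $v_0=0$. Strong convexity and the subgradient bound give $\operatorname{diam}\mathcal C\le2G/\mu$. To describe $x$ to precision $\tau$, round the coordinates of $x-x^1$ to multiples of $\tau/\sqrt p$ and write the integers in an Elias code. The receiver adds $x^1$ and projects onto $\mathcal C$. The result is within $\tau$ of $x$. By concavity of the logarithm, the length is $O(p\ln(2+G/(\mu\tau)))$.

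Suppose $\kappa\le1/\alpha$. Let $x_{(\ell)}$ be the description at precision $2^{-\ell}G/L$. Level $\ell\ge0$ has $w_\ell=2^{-\ell-1}$. It sends $x_{(\ell)}$ and, if $\ell\ge1$, also $x_{(\ell-1)}$. Put

$$\Delta_0=\nabla l(x_{(0)};\omega),\qquad\Delta_\ell=\nabla l(x_{(\ell)};\omega)-\nabla l(x_{(\ell-1)};\omega).$$

We may take $G_\ell=3\cdot2^{-\ell}G$, so $\sum G_\ell^2/w_\ell=36G^2$. The series telescopes to $\bar v=\nabla f(x)$, which gives (2). Level $\ell$ costs $O(p(\ln(2\kappa)+\ell))$ bits, and the expectation is $O(p\ln(2\kappa))$.

Suppose $\kappa>1/\alpha$. Use one level, describing $x$ by a point $\tilde x$ at precision $\tau=\alpha G/\mu$. Let $\Delta_0$ be a subgradient at $\tilde x$. Strong convexity at $\tilde x$ and the inequality $\|x'-\tilde x\|^2\ge\frac12\|x'-x\|^2-\tau^2$ give (2) with error $2G\tau+\mu\tau^2/2$.

**Linear models.** We construct a second code and use whichever is shorter. If $\kappa>1/\alpha$, first replace $\psi$ by its $(\mu/\alpha)$-smooth Moreau envelope. This changes $f$ by at most $\alpha G^2/(2\mu)$. So we may assume that $\psi'$ is $\mu\kappa_\alpha$-Lipschitz. We suppress the label $y$.

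Put $v_0(x)=\mu x$, $R=G/\mu$ and $\bar x=(x,\sqrt{R^2-\|x\|^2})$. Let $\Lambda=\lceil\log_2(2/\alpha)\rceil$. For $0\le\ell\le\Lambda$, take $w_\ell\propto2^{-\ell}$ and $n_\ell=2^\ell\lceil C\kappa_\alpha^2\Lambda^2\rceil$. With public standard Gaussian vectors $\phi_j\in\mathbb R^{p+1}$, level $\ell$ sends $\operatorname{sign}\langle\phi_j,\bar x\rangle$ for $j\le n_\ell$. The provider can then compute

$$t_\ell=\frac{R\sqrt{\pi/2}}{n_\ell}\sum_{j\le n_\ell}\operatorname{sign}\langle\phi_j,\bar x\rangle\,\langle\phi_j,(a,0)\rangle$$

and also $t_{\ell-1}$. The variable $t_\ell$ averages independent $O(R)$-sub-Gaussian terms of mean $\langle a,x\rangle$. Put $e_\ell=2^{-\ell/2}G/\sqrt\Lambda$. If the constant in $n_\ell$ is large enough, a union bound shows that with probability at least $1-\alpha$,

$$|\psi'(t_\ell)-\psi'(\langle a,x\rangle)|\le e_\ell/3\quad\text{for all }\ell\le\Lambda.\tag{5}$$

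Let $\Delta_0=\psi'(t_0)a$ and $G_0=G$. For $\ell\ge1$, let $G_\ell=e_\ell$, and let $\Delta_\ell$ be $a$ times the value $\psi'(t_\ell)-\psi'(t_{\ell-1})$ clipped to $[-e_\ell,e_\ell]$. Then $\sum G_\ell^2/w_\ell\le4G^2$, and the expected length is $O(\kappa_\alpha^2\Lambda^3)$.

Under (5) nothing is clipped, so $\sum\Delta_\ell=\psi'(t_\Lambda)a$. In all cases $\|\sum\Delta_\ell\|\le4G$. Hence $\|\bar v-\nabla f(x)\|\le6\sqrt\alpha\,G$. Strong convexity and Young's inequality give (2). ∎

### A.2 Basic Lemmas

**Lemma 2.** *If $k\le Nn_0+1$, then $v^k$ has conditional mean $\bar v(x^k)$ given the earlier iterations, and $\mathbb E\|v^k\|^2\le CG^2p/\bar s$. The reply has expected length at most $7r$.*

*Proof.* We first show that $\mathbb E\|\zeta\|^2\le16r/\bar s$. This is clear for Gaussian noise. In the other case, $\mathbb E\|\zeta\|^2=4n_0^2r(r+1)/(M\epsilon)^2$ and $s=M^2\epsilon^2/(1+M\epsilon)\le M\epsilon$. The claim follows from

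$$n_0^2\bar s(r+1)\le s(s+2n_0)\le3s(1+s)\le3M^2\epsilon^2.$$

For a unit vector $e$, the vector $\Phi^T\Phi e/\|\Phi e\|$ equals $\|\Phi e\|e$ plus a standard Gaussian vector in $e^\perp$. So for $\|a\|\le1$,

$$\mathbb E\,\Phi^T\Psi(a)=\chi_ra,\qquad\mathbb E\|\Phi^T\Psi(a)\|^2\le r+p-1\le2p.$$

The noise and the rounding are centered, which gives the conditional mean. Given $j$ and $\ell$, convexity over the records gives

$$\mathbb E\|\Phi^T\tilde y\|^2\le2p+(16+\tfrac14)\,\sigma_j^2\,pr/\bar s.$$

The variable $j-1$ is binomial with mean at most $n_0$, and $n_0\ge1$. Thus $\mathbb E\sigma_j^2\le C$. Since $\chi_r^2\ge2r/\pi$, averaging over $\ell$ with Lemma 1 bounds the second moment.

Finally, the expected length is

$$2r+\sqrt{\bar s}\,\mathbb E\big[\|y\|_1/\sigma_j\big]\le2r+\sqrt{r\bar s}\,\big(1+4\sqrt{r/\bar s}\big)\le7r.\qquad∎$$

The next lemma is a fingerprinting bound. Its $\delta$ term depends only on the number of entries selected, which matters because our matrices can be exponentially large.

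**Lemma 3.** *Let $\Pi$ be $(\epsilon',\delta')$-differentially private in i.i.d. records $X_1,\dots,X_{M'}$. Let $S(X)$ be a centered random matrix with entries in $[-2,2]$ and $\mathbb E\langle U,S(X)\rangle^2\le1$ for all $\|U\|=1$. If $\epsilon'>1$, assume also that $\Pr[\langle U,S(X)\rangle>t]\le e^{-t^2/2}$ for these $U$ and all $t>0$.*

*Let $Y=\mathbb E[\sum_mS(X_m)\mid\Pi]$. Obtain $\bar Y$ by keeping at most $Q$ entries of $Y$, chosen as a function of $\Pi$, and setting the others to zero. With $\tau=M'\min\{\epsilon',\sqrt{\epsilon'}\}$ and an absolute constant $C_2$,*

$$\mathbb E\big[\|\bar Y\|^2\,\mathbf 1\{\|\bar Y\|>C_2\tau\}\big]\le16\,\delta'M'^2Q.$$

*Proof.* Let $\mathcal E=\{\|\bar Y\|>C_2\tau\}$ and $U(\Pi)=\mathbf 1_{\mathcal E}\bar Y/\|\bar Y\|$. Then

$$\mathbb E[\mathbf 1_{\mathcal E}\|\bar Y\|]=\sum_m\mathbb E\langle U(\Pi),S(X_m)\rangle.$$

Fix $m$. Let $\Pi'$ be the output when $X_m$ is replaced by an independent copy. It has the same law as $\Pi$ and is independent of $X_m$. Put $W=\langle U(\Pi),S(X_m)\rangle$ and $W'=\langle U(\Pi'),S(X_m)\rangle$. Both are at most $2\sqrt Q$ in absolute value, and their laws satisfy the privacy inequality in both directions.

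If $\epsilon'\le1$, integrate the upper and lower tails. Since $\mathbb EW'_+=\mathbb EW'_-\le\Pr[\mathcal E]$, we get

$$\mathbb EW\le(e^{\epsilon'}-e^{-\epsilon'})\Pr[\mathcal E]+4\delta'\sqrt Q.$$

If $\epsilon'>1$, integrate $\Pr[W>t]\le\Pr[\mathcal E]\min\{1,e^{\epsilon'-t^2/2}\}+\delta'$ over $0<t\le2\sqrt Q$. This gives $\mathbb EW\le C\sqrt{\epsilon'}\Pr[\mathcal E]+2\delta'\sqrt Q$.

In either case, $\mathbb E[\mathbf 1_{\mathcal E}\|\bar Y\|]\le C\tau\Pr[\mathcal E]+4\delta'M'\sqrt Q$. For $C_2=2C$, the first term is at most half the left side. Hence $\mathbb E[\mathbf 1_{\mathcal E}\|\bar Y\|]\le8\delta'M'\sqrt Q$. Now use $\|\bar Y\|\le2M'\sqrt Q$. ∎

### A.3 Proof of Theorem 1

Fix the public coins, and hence the order of queries. The transcript is an adaptive composition of provider $i$'s vectors $y$, followed by post-processing. Each has sensitivity at most $2/M$. Also, $\sum_j\sigma_j^{-2}\le\sum_j\sigma_j^{-1}\le n_0$.

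With the non-Gaussian noise, the triangle inequality shows that query $j$ is $(\epsilon/(n_0\sigma_j),0)$-differentially private. These losses sum to at most $\epsilon$.

For Gaussian noise we use three facts about zero-concentrated privacy (zCDP) [6]. Noise of variance $\sigma^2$ on a query of sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy. Here

$$\rho\le\sum_j\frac{\bar s}{8M^2\sigma_j^2}\le\frac s{8M^2}=\frac{\epsilon^2}{8(1+\ln(1/\delta))}.$$

The resulting loss is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎

### A.4 Proofs of Theorems 2 and 3

Let $\rho_k=\mu(k+1)/8$, $R_k=\|x^k-x^*\|^2$ and $t_k=\|x^{k+1}-x^k\|$. Optimality of $x^{k+1}$ gives

$$\langle v^k,x^{k+1}-x^*\rangle+\frac{g(x^{k+1})-g(x^*)}N\le\rho_k(R_k-R_{k+1}-t_k^2).$$

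By (2) and the Lipschitz bound,

$$f(x^{k+1})-f(x^*)\le Gt_k+\langle\bar v(x^k),x^k-x^*\rangle-\frac\mu4R_k+\frac{C\alpha G^2}\mu.$$

Add these inequalities and use $(G+\|v^k\|)t_k-\rho_kt_k^2\le(G+\|v^k\|)^2/(4\rho_k)$. By Lemma 2,

$$\mathbb EF(x^{k+1})-F(x^*)\le\frac{CG^2p}{\mu\bar s(k+1)}+\frac\mu8\,\mathbb E\big[(k-1)R_k-(k+1)R_{k+1}\big]+\frac{C\alpha G^2}\mu.$$

Multiply by $k$ and sum. The middle terms telescope to a nonpositive quantity, and convexity of $F$ gives the error bound of Theorem 2. The bit counts come from Lemmas 1 and 2.

For Theorem 3, $\alpha\ge\gamma$ gives $K\le Nn_0+1$, and $\alpha\le1$ gives $K\le2p/(\bar s\alpha)$. Also $r/\bar s\le2/\min\{1,s\}$. Substituting in Theorem 2 proves the general bounds and (3). If $\alpha=\gamma$ and $s\le p$, then $K=N$, and each query evaluates at most $2M$ gradients. ∎

### A.5 A Reduction for the Lower Bounds

By rescaling, take $\mu=1$ and $G=5$. Let $g=0$ and let $\mathcal C$ be the ball of radius 2. Put $q=\lfloor p/2\rfloor$, and pad vectors with zeros when needed. We choose a small absolute constant $b\le1/2304$, then a large constant $C_1$, and finally a small $\alpha_0$. Put $\beta=C_1\sqrt\alpha$. By (4), $\beta$ is small and $N$ and $p$ are large.

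Both hard distributions have the following form.

- A matrix $\Theta\in\mathbb R^{q\times d}$ has independent entries with density $\beta^{-1}\cos^2(\pi t/(2\beta))$ on $[-\beta,\beta]$.
- An independent random unit vector $u\in\mathbb R^d$, the *pointer*, determines a unit vector $x^\circ\in\mathbb R^p$.
- Given $\Theta$, each provider $i\le n=\lfloor N/2\rfloor$ independently draws $M'=\lfloor M/k\rfloor$ i.i.d. records and repeats each of them $k$ times. Their law has finite support and does not depend on $u$. Any remaining records have loss $\frac12\|x\|^2$.
- Every record of the other providers has loss $\frac12\|x\|^2-\lambda\langle x^\circ,x\rangle$, for a fixed $\lambda\in[0,3]$.

Let $\nu=nkM'/(NM)\in[1/6,1/2]$, and let $\partial_l=\sum_ju_j\,\partial/\partial\Theta_{lj}$. In each construction we will exhibit $\theta(\Theta,u)\in[-1,1]^q$, smooth in $\Theta$, with three properties.

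**(H1)** The vector $v=\mathbb E[\nabla F(x^\circ)\mid\Theta,u]$ equals $b\nu E_u\theta$, where $E_u$ is linear and $\|y\|/\sqrt{2q}\le\|E_uy\|\le\|y\|/\sqrt q$.

**(H2)** The quantity $H=F(x^\circ-v)-F(x^\circ)+\langle\nabla F(x^\circ),v\rangle-\frac12\|v\|^2$ satisfies $\mathbb EH\le b^3\beta^2$.

**(H3)** $\partial_l\theta_l\ge c_0$ for all $l$, where $c_0>0$ is absolute and does not depend on $b$ or $C_1$.

Let $S_i$ be the gradient in $\Theta$ of the log-likelihood of provider $i$'s $M'$ records, and put $Y_i=\mathbb E[S_i\mid\Pi,\Theta,u]$.

Given the public coins, the event that a particular transcript occurs is a product of events, one per provider. The $i$-th event says that this provider's data and coins produce the recorded replies on link $i$. Thus the providers' data remain independent given $(\Pi,\Theta,u)$. Moreover, $Y_i$ depends only on $\Theta$, the public coins and link $i$. This yields the following fact.

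**(P)** Fix $\Theta$, the public coins, and the data and coins of a provider $i\le n$. Then $u$ keeps its original law, and $Y_i$ is a function of the string that this provider downloads.

**Lemma 4.** *Under (H1)–(H3), every $\alpha$-accurate protocol satisfies $\sum_{i\le n}\mathbb E\|Y_iu\|^2\ge q/\beta^2$.*

*Proof.* Let $w=\nabla F(x^\circ)$. Independence across providers gives $\mathbb E\|w-v\|^2\le25/N\le25\alpha$. By strong convexity and the definition of $H$,

$$F(\hat x)-F(x^\circ-v)\ge\tfrac12\|\hat x-x^\circ+w\|^2-\tfrac12\|w-v\|^2-H.$$

Since $x^\circ-v\in\mathcal C$, it follows that $\mathbb E\|\hat x-x^\circ+v\|^2\le C(\alpha+b^3\beta^2)$.

Let $\hat\theta$ be the least-squares solution of $b\nu E_u\hat\theta=x^\circ-\hat x$. It is a bounded function of $(\Pi,u)$. By (H1),

$$\mathbb E\|\hat\theta-\theta\|^2\le Cq\Big(\frac\alpha{b^2}+b\beta^2\Big)\le\frac{c_0^2}{2\pi^2}\,q\beta^2,\tag{6}$$

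where the last step fixes $b$ and then $C_1$.

Let $\varpi$ be the density of $\Theta$. It vanishes on the boundary of its support, so integration by parts gives

$$\mathbb E\Big[(\hat\theta_l-\theta_l)\Big(\sum_i(S_iu)_l+\partial_l\ln\varpi\Big)\Big]=\mathbb E\,\partial_l\theta_l\ge c_0.$$

We may replace $S_i$ by $Y_i$ here. For $i\ne i'$, conditional independence gives $\mathbb E\langle Y_iu,Y_{i'}u\rangle=\mathbb E\langle S_iu,S_{i'}u\rangle=0$. Also $\mathbb E[Y_i\mid\Theta,u]=0$ and $\mathbb E(\partial_l\ln\varpi)^2=\pi^2/\beta^2$. Summing over $l$ and applying Cauchy–Schwarz,

$$c_0^2q^2\le\mathbb E\|\hat\theta-\theta\|^2\,\Big(\sum_i\mathbb E\|Y_iu\|^2+\frac{\pi^2q}{\beta^2}\Big).$$

Together with (6), this proves the lemma. ∎

### A.6 Proof of Theorem 4

**Construction.** The possible points $x^\circ$ lie on a product of $q$ circles. A convex function can have independently chosen radial slopes at all of them.

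Let $A=16\lfloor\min\{\kappa-1,\alpha^{-1/4}\}^{1/2}\rfloor$, so that $\ln A\ge c\ln(2\kappa_\alpha)$. Greedily choose $\mathcal J\subset\mathbb Z_A^q$ with pairwise Hamming distances at least $q/2$. Each word excludes at most $2^qA^{q/2}$ words, so

$$d:=|\mathcal J|\ge A^{q/4}\ge2^q\ge N^4.$$

For $j\in\mathcal J$ and $y\in\mathbb R^q$, define

$$E_jy=\frac1{\sqrt q}\Big(y_l\cos\frac{2\pi j_l}A,\ y_l\sin\frac{2\pi j_l}A\Big)_{l\le q},\qquad x_j=E_j\mathbf 1.$$

A random record is a matrix $Z\in\{\pm1\}^{q\times d}$ with independent entries of means $\tanh\Theta_{lj}$. Writing $Z_j$ for its columns, put

$$h_Z(x)=\max_{j\in\mathcal J}\langle E_j(2\cdot\mathbf 1+Z_j),x-x_j\rangle,\qquad\tilde h_Z(x)=\min_{x'}\Big\{h_Z(x')+\frac{9A^2}2\|x-x'\|^2\Big\}.$$

The record's loss is $\frac12\|x\|^2+b\tilde h_Z(x)$. The envelope $\tilde h_Z$ is convex, 3-Lipschitz and $9A^2$-smooth. Since $9bA^2\le\kappa-1$, Assumption 1 holds.

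Let $J$ be uniform on $\mathcal J$, let $u$ be the $J$-th standard basis vector, and let $x^\circ=x_J$. At $x_J$, the $J$-th affine piece of $h_Z$ vanishes. Every other piece is at most $-\frac12(1-\cos(2\pi/A))\le-4/A^2$, because its word differs from $J$ in at least half the positions. Differences of pieces are 6-Lipschitz, so the $J$-th piece is maximal within distance $2/(3A^2)$ of $x_J$. The minimizer defining $\tilde h_Z(x)$ is within $1/(3A^2)$ of $x$. Hence $\tilde h_Z$ is affine, with slope $E_J(2\cdot\mathbf 1+Z_J)$, within distance $1/(3A^2)$ of $x_J$.

Choose $\lambda$ so that $(1-n/N)\lambda=1+2b\nu$, and put $\theta_l=\tanh\Theta_{lJ}$. Then (H1) holds with $E_u=E_J$, and (H3) holds because $\beta\le1$. For small $\alpha_0$ we have $\|v\|\le\beta\le\alpha^{1/4}/768\le1/(3A^2)$. So $H=0$, which gives (H2).

**Privacy.** Take $k=\min\{M,\lceil\ln(1/\delta)/(2\epsilon)\rceil\}$. Condition on $(\Theta,u)$. By group privacy, $\Pi$ is $(k\epsilon,\delta')$-differentially private in provider $i$'s $M'$ records, where $\delta'=ke^{(k-1)\epsilon}\delta\le M\sqrt\delta$. The score of one record is $Z-\tanh\Theta$. It satisfies the hypotheses of Lemma 3 by Hoeffding's inequality, and

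$$\tau^2\le\frac{M^2\epsilon^2}{\max\{1,k\epsilon\}}\le3s.$$

Let $T_i$ index the $N$ columns of $Y_i$ with the largest norms, breaking ties by a fixed rule. Let $\bar Y_i$ keep these columns. Then

$$\|Y_iu\|^2\le\|\bar Y_i\|^2\Big(\mathbf 1\{J\in T_i\}+\frac1N\Big).$$

Apply Lemma 3 with $Q=qN$ and sum over $i$. By (4), $N^2M^2\delta'\le1$ and $s\le3q$. Therefore

$$\sum_i\mathbb E\|Y_iu\|^2\le Cs\sum_i\Pr[J\in T_i]+Cq.\tag{7}$$

**Downloads.** Call a provider *informed* if it downloads more than $\frac12\log_2d$ bits. This threshold is at least $cp\ln(2\kappa_\alpha)$. There are at most $2\sqrt d$ strings of length up to the threshold. By (P),

$$\Pr[J\in T_i\text{ and }i\text{ is not informed}]\le\frac{2N}{\sqrt d}\le\frac2N.$$

Let $I$ be the number of informed providers. Lemma 4 and (7) give $q/\beta^2\le Cs\,\mathbb EI+Cq$. For small $\alpha_0$ this yields $\mathbb EI\ge cp/(s\alpha)$, and some input attains this average.

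**Uploads.** Every informed provider replies, so $B_\uparrow\ge cp/(s\alpha)$. It remains to show $B_\uparrow\ge cp/\alpha$, for which privacy is not needed. Add to the family all losses $\frac12\|x\|^2-\langle a,x\rangle$ with $\|a\|\le1$.

Form $n'=\lfloor1/(400\pi e\alpha)\rfloor$ groups of $\lfloor N/n'\rfloor$ providers. All records in group $t$ use one vector $a_t$, and the $a_t$ are independent and uniform on $[-p^{-1/2},p^{-1/2}]^p$. Any remaining providers use $a=0$. The minimizer is a weighted sum of the $a_t$ with weights at least $1/(2n')$, and the $a_t$ remain independent given $\Pi$.

Let $I_t$ be the mutual information, in bits, between $a_t$ and $\Pi$. Given the public coins, the uploads form a prefix-free description of $\Pi$, so $\sum_tI_t\le B_\uparrow$. The Gaussian maximum-entropy bound gives $\mathbb E\|a_t-\mathbb E[a_t\mid\Pi]\|^2\ge\frac2{\pi e}2^{-2I_t/p}$. By Jensen's inequality,

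$$25\alpha\ge\frac12\,\mathbb E\|\hat x-x^*\|^2\ge\frac{2^{-2B_\uparrow/(n'p)}}{4\pi e\,n'}.$$

Hence $B_\uparrow\ge n'p$. ∎

### A.7 Proof of Theorem 5

**Construction.** Take $k=1$. Let $d$ be the largest even integer not exceeding $\min\{q,\kappa^2,\beta^{-2}\}$. Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $x^\circ=(u,0)\in\mathbb R^d\times\mathbb R^q$. Write $\Theta_l$ for the rows of $\Theta$.

To draw a record, take $\xi$ uniform on $\{\pm1\}^d$, and then independent signs $z_l$ with means $\tanh\langle\Theta_l,\xi\rangle$. Its feature vector and link function are given by

$$a=\Big(\frac\xi{\sqrt{2d}},\frac z{\sqrt{2q}}\Big),\qquad\psi'(t)=b\tanh(\sqrt{2d}\,t).$$

This link is $\kappa$-smooth. The other providers have feature vector $x^\circ$ and link $-\lambda t$, and the label selects between the two links. So this is a linear model.

Let $\varphi(\xi)=\tanh\langle\xi,u\rangle$ and $\theta_l=\mathbb E_\xi[\varphi(\xi)\tanh\langle\Theta_l,\xi\rangle]$. By symmetry, $\mathbb E_\xi[\varphi(\xi)\xi]=\lambda_0u$, where $\lambda_0\in[0,1]$ depends only on $d$. Choose $\lambda$ so that $(1-n/N)\lambda=1+b\nu\lambda_0/\sqrt{2d}$. Then (H1) holds with $E_uy=(0,y)/\sqrt{2q}$.

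For (H3), we have

$$\partial_l\theta_l=\mathbb E_\xi\big[\langle\xi,u\rangle\tanh\langle\xi,u\rangle\,\operatorname{sech}^2\langle\Theta_l,\xi\rangle\big],$$

and the integrand is nonnegative. The Paley–Zygmund inequality gives $\Pr[|\langle\xi,u\rangle|\ge\frac12]\ge\frac3{16}$. Since $\|\Theta_l\|\le1$, Chebyshev's inequality gives $\Pr[|\langle\Theta_l,\xi\rangle|>4]\le\frac1{16}$. So the integrand is bounded below with probability at least $\frac18$.

For (H2), consider the positive semidefinite operator $\mathcal K$ on $L^2(\{\pm1\}^d)$ with kernel

$$\mathcal K(\xi,\xi')=\mathbb E_\Theta\big[\tanh\langle\Theta_1,\xi\rangle\tanh\langle\Theta_1,\xi'\rangle\big].$$

It commutes with signed permutations. So the Walsh characters are eigenfunctions, with eigenvalues depending only on the degree. The kernel is odd in $\xi$, so even degrees have eigenvalue zero. Since $d$ is even, each odd degree has multiplicity at least $d$. The trace is at most $d\beta^2$, so every eigenvalue is at most $\beta^2$.

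Given $\xi$ and $u$, the products $z_l\theta_l$ are i.i.d. with mean $(\mathcal K\varphi)(\xi)$ and second moment $\langle\varphi,\mathcal K\varphi\rangle$. Hence $\mathbb E\langle z,\theta\rangle^2\le q\beta^2+q^2\beta^4$. Since $\langle a,v\rangle=b\nu\langle z,\theta\rangle/(2q)$,

$$\mathbb EH\le\frac{b\sqrt{2d}}2\,\mathbb E\langle a,v\rangle^2\le\frac{b^3\beta^2\sqrt{2d}}8\Big(\frac1q+\beta^2\Big)\le b^3\beta^2.$$

**Downloads.** The score of one record is $S=(z-\tanh(\Theta\xi))\xi^T$. Its entries lie in $[-2,2]$, and $\mathbb E\langle U,S\rangle^2\le\mathbb E\|U\xi\|^2=\|U\|^2$. Put $\tau_1=C_2M\epsilon$ and $Y_i'=Y_i\mathbf 1\{\|Y_i\|\le\tau_1\}$. Lemma 3, applied given $(\Theta,u)$ with $Q=qd$, yields

$$\sum_i\mathbb E\|Y_iu\|^2\le\sum_i\mathbb E\|Y_i'u\|^2+16\,\delta NM^2qd.$$

The last term is at most $16q$, because $d\le1/\alpha\le N$.

For a fixed unit vector $e$, the variable $\sqrt d\,\langle e,u\rangle$ is 1-sub-Gaussian, so $\mathbb E\exp(d\langle e,u\rangle^2/4)\le\sqrt2$. By the singular value decomposition and convexity, every fixed matrix $Y$ with $\|Y\|\le\tau_1$ satisfies $\mathbb E\exp(d\|Yu\|^2/(4\tau_1^2))\le\sqrt2$.

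Let $B_i$ be the number of bits that provider $i$ downloads. Using (P) and summing over all possible downloaded strings,

$$\mathbb E\exp\Big(\frac{d\|Y_i'u\|^2}{4\tau_1^2}-B_i\Big)\le\sqrt2\sum_{t\ge0}2^te^{-t}<e^2.$$

Jensen's inequality gives $\mathbb E\|Y_i'u\|^2\le4\tau_1^2(\mathbb EB_i+2)/d$. With Lemma 4,

$$\frac q{\beta^2}\le\frac{CM^2\epsilon^2(B_\downarrow+N)}d+16q.$$

For small $\alpha_0$, the last term is at most half the left side. The theorem follows from $d\ge c\min\{p,\kappa^2,1/\alpha\}$. ∎
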